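\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{remark}[dfn]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}(\lambda,\zeta)}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Unavoidable Overshoot of Local Methods for Generalized Inverse Mixed Variational Inequality Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how far a method must move away from the solution of a generalized inverse mixed variational inequality in order to find it. The operators $F$ and $g$ are $1$-Lipschitz, $F$ is $\lambda$-strongly monotone, the pair $(F,g)$ is $\zeta$-strongly coupled monotone, and $\kappa=1/\max\{\lambda,\zeta\}$. We consider methods of any order, in continuous or discrete time, that use only local information on $F$ and $g$ along their trajectory. In an infinite-dimensional Hilbert space, every convergent deterministic method of this kind reaches, on some problem, a distance from the solution of at least $\sqrt{\kappa}/256$ times the initial one. An explicit dynamical system and its discretization converge exponentially with the factor $\sqrt\kappa+\varepsilon$, so the order $\sqrt\kappa$ is exact. Furthermore, in every dimension at least two, the infimum of the attainable factors equals one if and only if $\lambda^2+\zeta^2\ge1$. Up to scaling and a corrected misprint, this is the closure of the parameter condition recently used for third-order dynamics.
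\end{abstract}

\section{Introduction}
\subsection{Background on Inverse Variational Inequalities and Overshoot}

Consider a real Hilbert space $H$, a nonempty closed convex set $\Omega\subset H$, a proper convex lower semicontinuous function $h:\Omega\to\R\cup\{+\infty\}$ and two operators $F,g:H\to H$. The \textbf{generalized inverse mixed variational inequality (GIMVI)} asks for a point $w^*$ with $F(w^*)\in\Omega$ and
\begin{equation}\label{gimvi}
\ip{g(w^*)}{v-F(w^*)}+h(v)-h(F(w^*))\ge0,\qquad\forall v\in\Omega .
\end{equation}
The choice $F=I$ gives the mixed variational inequality, and $g=I$ gives its inverse version.

Nam \cite{Nam3} proposed to solve \eqref{gimvi} by the third-order system
\begin{equation}\label{third}
w^{(3)}+a_2w^{(2)}+a_1w^{(1)}+a_0\Psi_\gamma(w)=0,\qquad
\Psi_\gamma:=F-P_\Omega^{\gamma h}\circ(F-\gamma g),
\end{equation}
where $P_\Omega^{\gamma h}$ is the generalized projection. In that work, $F$ is $\eta$-Lipschitz and $\lambda_0$-strongly monotone, $g$ is $\beta$-Lipschitz, $(F,g)$ is $\zeta_0$-strongly coupled monotone, and
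\begin{equation}\label{cond}
c:=\lambda_0+\gamma\zeta_0-\frac{\eta^2}{2}-\frac{\gamma^2\beta^2}{2}-\frac12>0 .
\end{equation}
(Remark \ref{rem:c} explains the exponent of $\beta$.) For suitable coefficients, the main estimate \cite[Theorem 3.2]{Nam3} has the form
\begin{equation}\label{est}
\|w(t)-w^*\|\le\mu\,\|w(t_0)-w^*\|\,e^{-\theta t}.
\end{equation}

The exponent in \eqref{est} can be improved without limit. Replacing $(a_2,a_1,a_0)$ by $(\sigma a_2,\sigma^2a_1,\sigma^3a_0)$ produces the same curves, traversed $\sigma$ times faster. No change of time, however, affects the \textbf{overshoot}
\[
\sup_t\frac{\|w(t)-w^*\|}{\|w(t_0)-w^*\|},
\]
which is a lower bound for $\mu$ when $t_0\ge0$. This quantity matters for inverse models. There $w$ is typically a control, such as a toll, and the response $F(w)$ is observed only by applying that control.

We ask whether an estimate like \eqref{est} remains possible when \eqref{cond} is dropped, and how small $\mu$ can then be if the dynamical system may be chosen freely.

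\subsection{Some Historical Aspects}

Third-order dynamics were introduced for convex minimization by Attouch, Chbani and Riahi \cite{ACR}, and for inclusions by Hai and Vuong \cite{HV}. For \eqref{gimvi}, both the second-order system of \cite{Nam2} and the system \eqref{third} are analyzed under the condition $c>0$. Smith and Jalilzadeh \cite{SJ} recently studied explicit methods for $h=0$ under monotonicity-type hypotheses placed directly on $\Psi_\gamma$. Without \eqref{cond}, such hypotheses can fail for every $\gamma$.

Implicit methods avoid this difficulty by inverting an operator at each step. He \cite{He} solves equations in $F+\gamma g$. Methods based on monotone pairs were developed by Adly, Cojocaru and Le \cite{ACL}, and by Le, Mazgouri and Th\'era \cite{LMT}. The linear estimate in \cite[Theorem 3.1]{LMT} is proved for the image of the iterates under an auxiliary map. Returning to the original variable costs the product of the Lipschitz constants of that map and of its inverse. For the map $F$, this product can be as large as the condition number $\kappa$ defined below.

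Large transients are known in control theory as peaking \cite{SK}. In optimization they have been quantified for the heavy ball and Nesterov methods \cite{DKP,MSJ}. In particular, Mohammadi, Samuelson and Jovanovi\'c \cite{MSJ} obtain peaks proportional to the square root of the condition number. Those peaks belong to particular accelerated methods, and gradient descent solves the same problems without overshoot. The overshoot found here cannot be avoided by any local method, however slow. We are not aware of an earlier lower bound of this kind for \eqref{gimvi}.

Several of our tools are classical. Local oracles and the hiding of a direction go back to Nemirovsky and Yudin \cite{NY}. The curves in Section \ref{sec:upper} are versions of the Newton and convex homotopies \cite{AG}. The logarithmic spiral maps in Section \ref{sec:thr} appear in the work of John \cite{John}.

\subsection{Our Contributions}

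Put
\[
\lambda=\frac{\lambda_0}{\eta},\qquad\zeta=\frac{\zeta_0}{\eta\beta},\qquad\kappa=\frac1{\max\{\lambda,\zeta\}} .
\]
We keep the Lipschitz and monotonicity hypotheses of \cite{Nam3}, regard their constants as known, and drop \eqref{cond}. A method is called local if it uses $F$ and $g$ only in arbitrarily small neighborhoods of the points it has visited. Every evaluation point counts as visited. Let $\mu^*(\lambda,\zeta)$ be the infimum of the worst-case overshoot over all convergent deterministic local methods. Our results are the following.

\begin{itemize}
\item If $\dim H=\infty$, then $\mu^*\ge\sqrt\kappa/256$ (Theorem \ref{thm:lower}). The order, memory, coefficients and speed of the method are unrestricted, and it may use derivatives of $F$ and $g$.
\item In $\R^d$, with $\kappa\ge4^8$ and $d\ge\log_2\kappa$, every randomized discrete time local method has a problem on which it halves the error within $N$ steps, without first exceeding this overshoot, with probability at most $Ne^{-d/\kappa}$ (Theorem \ref{thm:random}).
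\item In every Hilbert space, an explicit dynamical system and its Euler discretization satisfy \eqref{est} with $\mu=\sqrt\kappa+\varepsilon$ and with $1/\theta$ bounded by a polynomial in $1/\lambda$, $1/\zeta$ and $1/\varepsilon$ (Theorem \ref{thm:upper}).
\item If $\dim H\ge2$, then $\mu^*=1$ exactly when $\lambda^2+\zeta^2\ge1$ (Theorem \ref{thm:thr}). Condition \eqref{cond} can be met by rescaling exactly when $\lambda^2+\zeta^2>1$.
\end{itemize}

Thus \eqref{cond} is not needed for exponential convergence if the dynamics may be changed, but it marks the exact boundary beyond which overshoot is unavoidable. The constant $256$ and the exponent $\theta$ are not optimized.

Section \ref{sec:prelim} fixes the problem class and the notion of a local method. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:upper} the matching dynamical system. The threshold is established in Section \ref{sec:thr}.

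\section{Definitions and Preliminaries}\label{sec:prelim}
\subsection{Coupled Monotone Operators and the Projection Residual}

Given two points $w,w'\in H$ and a map $A$ on $H$, we write $\Delta w=w-w'$ and $\Delta A=A(w)-A(w')$. For $a,b>0$, the substitution
\begin{equation}\label{scale}
(F,g,h,\Omega)\longmapsto\big(aF,\ bg,\ ab\,h(\cdot/a),\ a\Omega\big)
\end{equation}
preserves the solutions of \eqref{gimvi}. We may therefore normalize both Lipschitz constants.

\begin{assumption}\label{ass}
The set $\Omega$ is nonempty, closed and convex, and $h$ is proper, convex and lower semicontinuous on $\Omega$. The operators $F,g:H\to H$ are $1$-Lipschitz, and for all $w,w'\in H$,
\[
\ip{\Delta F}{\Delta w}\ge\lambda\|\Delta w\|^2,\qquad
\ip{\Delta F}{\Delta g}\ge\zeta\|\Delta w\|^2 .
\]
\end{assumption}

For $\lambda,\zeta\in(0,1]$, we denote by $\C$ the class of problems satisfying Assumption \ref{ass}. Throughout, $\kappa=1/\max\{\lambda,\zeta\}$ and $m:=\zeta^2/2$.

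Suppose that $M:H\to H$ is $\sigma$-strongly monotone and $L$-Lipschitz. Expanding the square gives
\begin{equation}\label{contr}
\|\Delta w-\tau\Delta M\|\le(1-\tau\sigma/2)\|\Delta w\|\qquad\text{for }0<\tau\le\sigma/L^2 .
\end{equation}
By the contraction principle, $M$ is a bijection, and its inverse is $1/\sigma$-Lipschitz. This applies in particular to $F$.

The generalized projection is
\[
P_\Omega^{\gamma h}(z)=\arg\min_{v\in\Omega}\Big\{\gamma h(v)+\tfrac12\|z-v\|^2\Big\},\qquad\gamma>0 .
\]
We use two standard properties of this proximity operator $P$; see \cite{BC}. It is firmly nonexpansive, that is, $\ip{\Delta P}{\Delta(I-P)}\ge0$. Moreover, a point $y\in\Omega$ equals $P(z)$ if and only if $\ip{y-z}{v-y}+\gamma h(v)-\gamma h(y)\ge0$ for all $v\in\Omega$.

\begin{lem}\label{lem:res}
Under Assumption \ref{ass}, Problem \eqref{gimvi} has a unique solution $w^*$, which is the unique zero of $\Psi_\gamma$ for every $\gamma>0$. Furthermore:
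\begin{enumerate}
\item[(i)] $\ip{\Delta\Psi_\gamma}{\Delta F+\gamma\Delta g}\ge\|\Delta\Psi_\gamma\|^2+\gamma\zeta\|\Delta w\|^2$;
\item[(ii)] $\frac{\gamma\zeta}{2}\|\Delta w\|\le\|\Delta\Psi_\gamma\|\le2\|\Delta w\|$ if $\gamma\le1$;
\item[(iii)] $\ip{\Delta\Psi_\zeta}{\Delta F}\ge m\|\Delta w\|^2$;
\item[(iv)] $\ip{\Delta\Psi_\zeta}{\Delta w}\ge\big(\lambda-\sqrt{1-\zeta^2}\big)\|\Delta w\|^2$.
\end{enumerate}
\end{lem}

\begin{proof}
By the characterization of $P$, the solutions of \eqref{gimvi} are the zeros of $\Psi_\gamma$. The operator $M=g\circ F^{-1}$ is $\zeta$-strongly monotone and $1/\lambda$-Lipschitz. Hence $P_\Omega^{\gamma h}\circ(I-\gamma M)$ is a contraction for small $\gamma$. Its fixed points are the images under $F$ of the solutions, which proves existence and uniqueness.

Firm nonexpansiveness at the points $F(w)-\gamma g(w)$ and $F(w')-\gamma g(w')$ reads
\[
\ip{\Delta F-\Delta\Psi_\gamma}{\Delta\Psi_\gamma-\gamma\Delta g}\ge0 .
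\]
Expanding gives (i). If $\gamma\le1$, the left side of (i) is at most $2\|\Delta\Psi_\gamma\|\|\Delta w\|$, and (ii) follows. Taking $\gamma=\zeta$ in (i), we obtain
\[
\ip{\Delta\Psi_\zeta}{\Delta F}\ge\|\Delta\Psi_\zeta\|^2-\zeta\|\Delta\Psi_\zeta\|\|\Delta w\|+\zeta^2\|\Delta w\|^2\ge m\|\Delta w\|^2 .
\]
Finally, $\|\Delta F-\Delta\Psi_\zeta\|^2\le\|\Delta F-\zeta\Delta g\|^2\le(1-\zeta^2)\|\Delta w\|^2$, which yields (iv).
\end{proof}

\begin{remark}\label{rem:c}
In \cite{Nam3}, the constant $c$ is printed with $\gamma^2\beta$ in place of $\gamma^2\beta^2$. We read this as a misprint. Indeed, let $\Omega=H=\R^2$, $h=0$ and $\gamma=1/2$. Let $F$ be the rotation by $\pi/3$, and let $g$ be $8$ times the rotation by $2\pi/3$. The printed constant equals $1/2$, but $\ip{\Psi_\gamma(w)}{w-w^*}=-2\|w-w^*\|^2$, contrary to the basic estimate used there.

After the substitution \eqref{scale}, a problem of $\C$ has the constants $(\eta,\beta,\lambda_0,\zeta_0)=(a,b,a\lambda,ab\zeta)$, and \eqref{cond} becomes
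\[
2c=2a\lambda-(1-\zeta^2)a^2-1-(\gamma b-a\zeta)^2>0 .
\]
This holds for some $a,b,\gamma>0$ if and only if $\lambda^2+\zeta^2>1$.
\end{remark}

\subsection{Local Methods}

The time set is either $[0,\infty)$ or $\{0,1,2,\dots\}$.

\begin{dfn}\label{def:local}
A \emph{method} assigns to each problem of $\C$ and each $w_0\in H$ a trajectory $w(\cdot)$ in $H$ with $w(0)=w_0$. In continuous time, the trajectory is required to be continuous.

The method is \emph{local} if it has the following property. Take two problems with the same $h$ and $\Omega$, and let $w$ and $\tilde w$ be their trajectories from the same point. If the operators of the two problems coincide on an open set containing $\{w(t):t<T\}$, then $\tilde w(t)=w(t)$ for all $t\le T$.

The method is \emph{convergent} if $w(t)\to w^*$ for every problem and every $w_0$.
\end{dfn}

\begin{dfn}
The \emph{overshoot} of a method is the supremum of $\|w(t)-w^*\|/\|w_0-w^*\|$ over all problems of $\C$, all $w_0\ne w^*$ and all $t$. We denote by $\mu^*(\lambda,\zeta)$ the infimum of the overshoots of convergent local methods.
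\end{dfn}

Clearly $\mu^*\ge1$. All our statements on $\mu^*$ hold for either time set.

\begin{remark}
System \eqref{third} started at rest is local, by uniqueness of its solutions. So is any well-posed differential system of any order, with variable coefficients or auxiliary states, that evaluates $F$, $g$ and their derivatives only along $w(\cdot)$. Every deterministic oracle algorithm is local when its trajectory lists all its query points. A local method may know $\lambda$, $\zeta$, $h$ and $\Omega$ completely.

It is necessary to count the evaluation points as part of the trajectory. Otherwise one could compute $w^*$ first and then move straight to it.
\end{remark}

\section{Lower Bounds on the Overshoot}\label{sec:lower}
\subsection{A Family of Piecewise Affine Problems}

We construct an affine problem whose solution is far from the origin, together with modifications whose solutions are at distance one. A modification can be detected only by moving in its own direction $u$, or by going a long way toward the distant solution.

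Let $n\ge1$ and $H=\R^n\times E$, where $E$ is a Hilbert space, and write $w=(x,v)$. Let $u\in E$ be either zero or a unit vector. Define the following functions of $w$:
\begin{gather*}
\xi_0=\min\{1,\,2-2\ip uv\},\qquad \xi_i=2^{-i}x_i\quad(1\le i\le n),\\
\psi=\max\{0,\,1+2(\xi_n-\xi_0)\}.
\end{gather*}
Set
\begin{align*}
\hat F(w)&=\Big(\big(2^{-i}(\xi_i-\xi_{i-1})\big)_{i=1}^n,\ 3v\Big),\\
\hat g(w)&=\Big(\big(2^{i}(\xi_n-\xi_{i-1})\big)_{i=1}^n,\ \tfrac1{12}(v-\psi u)\Big).
\end{align*}
We denote by $\mathcal P_u$ the problem \eqref{gimvi} with
\[
F=\hat F/\sqrt{11},\qquad g=\hat g/\sqrt{22},\qquad h=0,\qquad\Omega=H .
\]

\begin{prop}\label{prop:class}
If $\kappa\ge4^{n+6}$, then every problem $\mathcal P_u$ belongs to $\C$.
\end{prop}

\begin{proof}
Fix two points of $H$ and put
\begin{gather*}
X=\|\Delta x\|,\qquad V=\|\Delta v\|,\qquad\sigma_i=\Delta\xi_i-\Delta\xi_{i-1},\\
S=\sum_{i=1}^n\sigma_i^2,\qquad D=\Big|\sum_{i=1}^n\sigma_i\Big|=|\Delta\xi_n-\Delta\xi_0| .
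\end{gather*}
The definitions give
\begin{equation}\label{basic}
|\Delta\xi_0|\le2V,\qquad|\Delta\psi|\le2D,\qquad D\le X/2+2V .
\end{equation}

\emph{Lipschitz continuity.} Write $x_0=\xi_0$ and $Z=\|(\Delta x_0,\dots,\Delta x_{n-1})\|$. Then $Z^2+(\Delta x_n)^2\le X^2+4V^2$, and in particular $Z\le X+2V$. The $i$th coordinate of $\Delta\hat F$ is $4^{-i}(\Delta x_i-2\Delta x_{i-1})$. Therefore
\[
\|\Delta\hat F\|^2\le\tfrac1{16}(X+2Z)^2+9V^2\le\big(\tfrac34X+V\big)^2+9V^2\le11\|\Delta w\|^2 .
\]
The $i$th coordinate of $\Delta\hat g$ is $2^{i-n}\Delta x_n-2\Delta x_{i-1}$, and $\sum_{i\le n}4^{i-n}\le4/3$. By \eqref{basic} and the Cauchy--Schwarz inequality,
\begin{align*}
\|\Delta\hat g\|^2&\le\Big(\tfrac2{\sqrt3}|\Delta x_n|+2Z\Big)^2+\tfrac1{144}(X+5V)^2\\
&\le\tfrac{16}3(X^2+4V^2)+\tfrac{26}{144}\|\Delta w\|^2\le22\|\Delta w\|^2 .
\end{align*}
Hence $F$ and $g$ are $1$-Lipschitz.

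\emph{A weighted inequality.} We have $\Delta x_n=2^n\Delta\xi_n$, and $\Delta x_i=\frac12\Delta x_{i+1}-2^i\sigma_{i+1}$ for $1\le i<n$. The triangle inequality in $\R^n$ gives $X\le\frac12X+2^n\big(S+(\Delta\xi_n)^2\big)^{1/2}$. Thus
\begin{equation}\label{hardy}
X^2\le4^{n+1}\big(S+(\Delta\xi_n)^2\big).
\end{equation}

\emph{Strong monotonicity.} The weights $2^{\pm i}$ cancel in the inner product. Using \eqref{basic} and \eqref{hardy}, we get
\begin{align*}
\ip{\Delta\hat F}{\Delta w}&=\sum_{i=1}^n\sigma_i\Delta\xi_i+3V^2
=\tfrac12\big(S+(\Delta\xi_n)^2-(\Delta\xi_0)^2\big)+3V^2\\
&\ge\tfrac12\big(S+(\Delta\xi_n)^2\big)+V^2\ge\frac{\|\Delta w\|^2}{8\cdot4^n}.
\end{align*}

\emph{Strong coupled monotonicity.} Since $\Delta\xi_n-\Delta\xi_{i-1}=\sum_{j\ge i}\sigma_j$,
\begin{align*}
\ip{\Delta\hat F}{\Delta\hat g}&=\sum_{i\le j}\sigma_i\sigma_j+\tfrac14\big(V^2-\Delta\psi\,\ip u{\Delta v}\big)\\
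&\ge\tfrac12S+\tfrac12D^2+\tfrac14V^2-\tfrac12DV=\tfrac12S+Q,
\end{align*}
where $Q:=\frac14\big(D^2+(V-D)^2\big)$. Observe that
\[
V=D+(V-D),\qquad|\Delta\xi_n|\le D+2V=3D+2(V-D).
\]
The Cauchy--Schwarz inequality gives $V^2\le8Q$ and $(\Delta\xi_n)^2\le52Q$. By \eqref{hardy},
\[
\|\Delta w\|^2\le4^{n+1}(S+52Q)+8Q\le53\cdot4^{n+1}\big(\tfrac12S+Q\big)\le212\cdot4^n\,\ip{\Delta\hat F}{\Delta\hat g}.
\]

Both $8\sqrt{11}$ and $212\sqrt{11}\sqrt{22}$ are smaller than $4^6$. The two moduli of $\mathcal P_u$ are therefore at least $4^{-n-6}\ge\max\{\lambda,\zeta\}$.
\end{proof}

\begin{prop}\label{prop:hidden}
Let $u\in E$ be a unit vector.
\begin{enumerate}
\item[(i)] The solution of $\mathcal P_0$ is $\big((2,4,\dots,2^n),0\big)$.
\item[(ii)] The solution of $\mathcal P_u$ is $(0,u)$.
\item[(iii)] The operators of $\mathcal P_u$ and $\mathcal P_0$ coincide on the open set
\[
U_u=\big\{(x,v):\ x_n<2^{n-1},\ \ip uv<\tfrac12\big\}.
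\]
\end{enumerate}
\end{prop}

\begin{proof}
As $h=0$ and $\Omega=H$, Problem \eqref{gimvi} is the equation $\hat g(w)=0$. Its first $n$ coordinates say that $\xi_0=\xi_1=\dots=\xi_n$. In that case $\psi=1$, and the last component says that $v=u$. Then $\xi_0=1$ for $\mathcal P_0$ and $\xi_0=0$ for $\mathcal P_u$, which proves (i) and (ii).

On $U_u$, both problems have $\xi_0=1$ and $\xi_n<1/2$. Hence $\psi=0$ for both, and (iii) follows.
\end{proof}

\subsection{Deterministic Methods in Continuous and Discrete Time}

When $\kappa\ge4^7$, we choose the integer $n\ge1$ with $4^{n+6}\le\kappa<4^{n+7}$. Proposition \ref{prop:class} then applies, and
\begin{equation}\label{radius}
R:=\frac{\sqrt\kappa}{256}<2^{n-1}.
\end{equation}

\begin{thm}\label{thm:lower}
Suppose that $\dim H=\infty$. For every convergent local method on $\C$, in continuous or discrete time, there are a problem of $\C$, a point $w_0\ne w^*$ and a time $T$ such that
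\[
\|w(T)-w^*\|\ge\frac{\sqrt\kappa}{256}\,\|w_0-w^*\| .
\]
\end{thm}

\begin{proof}
If $\kappa<4^7$, take $T=0$. Otherwise, decompose $H=\R^n\times E$ and let $\bar w(t)=(\bar x(t),\bar v(t))$ be the trajectory for $\mathcal P_0$ from $w_0=0$. By Proposition \ref{prop:hidden}(i), $\bar x_n(t)\to2^n$. Hence there is a first time $T$ at which $\bar x_n(T)\ge2^{n-1}$.

The set $K=\{\bar v(t):t\le T\}$ is compact. Let $(u_j)$ be an orthonormal sequence in $E$. The $1$-Lipschitz functions $\ip{u_j}{\cdot}$ tend to zero pointwise, and hence uniformly on $K$. We can thus choose a unit vector $u$ with $\ip uv<1/2$ on $K$. Then $\bar w(t)\in U_u$ for every $t<T$.

By Proposition \ref{prop:hidden}(iii) and locality, the trajectory $w$ for $\mathcal P_u$ satisfies $w(T)=\bar w(T)$. The solution of this problem is $w^*=(0,u)$. Consequently $\|w_0-w^*\|=1$, while $\|w(T)-w^*\|\ge\bar x_n(T)>R$.
\end{proof}

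\subsection{Randomized Methods in Finite Dimension}

In finite dimension a method can search for $u$, but the search takes exponentially many steps. A \emph{randomized local method} is a family of local methods indexed by a random seed whose law does not depend on the problem. As usual, the trajectories are assumed to depend measurably on the seed and on the parameter $u$. Convergence is not required.

\begin{thm}\label{thm:random}
Let $\kappa\ge4^8$, $H=\R^d$ with $d\ge\log_2\kappa$, and $N\ge1$. For every randomized discrete time local method started at $w_0=0$, there is a problem of $\C$ with $\|w_0-w^*\|=1$ for which the event
\[
\exists\,k\le N:\qquad\|w(k)-w^*\|\le\frac12\quad\text{and}\quad\max_{j\le k}\|w(j)-w^*\|\le\frac{\sqrt\kappa}{256}
\]
has probability at most $Ne^{-d/\kappa}$.
\end{thm}

\begin{proof}
Here $R\ge1$ and $n\le\frac12\log_2\kappa$, so $E=\R^{d-n}$ has dimension at least $d/2$. Draw $u$ uniformly from the unit sphere of $E$, independently of the seed. Fix the seed, and let $w=(x,v)$ and $\bar w=(\bar x,\bar v)$ be the trajectories for $\mathcal P_u$ and $\mathcal P_0$. The second does not depend on $u$.

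Suppose that the event occurs for $\mathcal P_u$. Then $\ip u{v(k)}\ge1/2$. Let $j\in\{1,\dots,k\}$ be the first index with $\ip u{v(j)}\ge1/2$. For $i<j$ we have $x_n(i)\le R<2^{n-1}$, and so $w(i)\in U_u$. Locality gives $w(j)=\bar w(j)$. Therefore
\begin{equation}\label{cap}
\|\bar v(j)\|\le R+1\le2R\qquad\text{and}\qquad\ip u{\bar v(j)}\ge\tfrac12 .
\end{equation}

For a fixed unit vector $z\in E$ and $0\le t<1$, the probability that $\ip uz\ge t$ is at most $\exp(-t^2\dim E/2)$; see \cite[Lemma 2.2]{Ball}. Taking $t=1/(4R)$, we find that for each fixed $j$ the event \eqref{cap} has probability at most $\exp(-d/(64R^2))\le e^{-d/\kappa}$. We sum over $1\le j\le N$ and average over the seed. By Fubini's theorem, the resulting bound holds for at least one $u$.
\end{proof}

\section{A Dynamical System with Overshoot of Optimal Order}\label{sec:upper}

In this section, $H$ is arbitrary, Assumption \ref{ass} holds, $w_0\in H$ is fixed and $r=\|w_0-w^*\|$. We first construct a curve from $w_0$ to $w^*$ that stays within distance $\sqrt\kappa\,r$ of $w^*$. We then follow it closely by an explicit system, which does not use the value of $r$.

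\subsection{A Continuation Curve}

For $s\in[0,1]$ we define an operator $A_s$ as follows.
\begin{itemize}
\item If $\zeta\ge\lambda$, put $q=\Psi_1(w_0)$ and
\[
A_s(w)=F(w)-sq-P_\Omega^{\zeta h}\big(F(w)-\zeta g(w)-(1-\zeta)sq\big).
\]
\item If $\zeta<\lambda$, put $B(w)=F(w)+w-F(w_0)-w_0$ and
\[
A_s(w)=(1-s)\Psi_\zeta(w)+\frac{sm}{\lambda}B(w).
\]
\end{itemize}

\begin{prop}\label{prop:curve}
Each $A_s$ is $2$-Lipschitz, satisfies
\begin{equation}\label{pairA}
\ip{\Delta A_s}{\Delta F}\ge m\|\Delta w\|^2,
\end{equation}
and has a unique zero $p(s)$. We have $p(1)=w_0$. Moreover, with $\ell:=6\sqrt\kappa/m$ and for all $s,s'\in[0,1]$,
\begin{align}
\|p(s)-w^*\|&\le\sqrt{\kappa s}\;r,\label{curve1}\\
\|p(s)-p(s')\|&\le\ell\,r\,|s-s'|.\label{curve2}
\end{align}
\end{prop}

\begin{proof}
Once the Lipschitz bound and \eqref{pairA} are known, $A_s\circ F^{-1}$ is $m$-strongly monotone and $2/\lambda$-Lipschitz. It is then bijective, so $A_s$ has exactly one zero.

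\emph{Case $\zeta\ge\lambda$.} Here $\kappa=1/\zeta$. The shifted problem $(F-sq,\,g-sq,\,h,\,\Omega)$ belongs to $\C$, and $A_s$ is its residual for $\gamma=\zeta$. Lemma \ref{lem:res}(ii) and (iii) give the Lipschitz bound and \eqref{pairA}. The residual of the shifted problem for $\gamma=1$ is $\Psi_1-sq$. Both residuals have the same unique zero, so $p(s)$ is characterized by
\[
\Psi_1(p(s))=sq .
\]
In particular $p(1)=w_0$, and \eqref{curve1} holds for $s=1$.

Let $s<1$, $p=p(s)$ and $G=F+g$. Applying Lemma \ref{lem:res}(i) to the pairs $(w_0,p)$ and $(p,w^*)$, we obtain
\begin{align*}
\ip q{G(w_0)-G(p)}&\ge(1-s)\|q\|^2,\\
s\ip q{G(p)-G(w^*)}&\ge s^2\|q\|^2+\zeta\|p-w^*\|^2 .
\end{align*}
Multiplying the first inequality by $s$ and adding the second yields
\[
\zeta\|p-w^*\|^2\le s\big(\ip q{G(w_0)-G(w^*)}-\|q\|^2\big)\le s\big(2r\|q\|-\|q\|^2\big)\le sr^2 .
\]
This is \eqref{curve1}. By Lemma \ref{lem:res}(ii), $\|q\|\le2r$ and $\|p(s)-p(s')\|\le\frac2\zeta|s-s'|\|q\|$. Since $4/\zeta\le\ell$, we get \eqref{curve2}.

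\emph{Case $\zeta<\lambda$.} Here $\kappa=1/\lambda$ and $m/\lambda\le1$. Both $\Psi_\zeta$ and $B$ are $2$-Lipschitz, and hence so is $A_s$. Lemma \ref{lem:res}(iii) and the strong monotonicity of $F$ give
\begin{equation}\label{pairB}
\ip{\Delta A_s}{\Delta F}\ge m\|\Delta w\|^2+\frac{sm}\lambda\|\Delta F\|^2,
\end{equation}
which implies \eqref{pairA}. As $B(w_0)=0$, we have $p(1)=w_0$.

Apply \eqref{pairB} to the pair $(p(s),w^*)$, and write $Y=\|F(p(s))-F(w^*)\|$. Since $\|A_s(w^*)\|=\frac{sm}\lambda\|B(w^*)\|\le\frac{2sm}\lambda r$, we find
\[
\|p(s)-w^*\|^2\le\frac s\lambda\,(2rY-Y^2)\le\kappa sr^2 .
\]
This proves \eqref{curve1}. Next, let $p'=p(s')$. By \eqref{pairA} and the identity $A_{s'}(p')=0$,
\begin{align*}
m\|p(s)-p'\|&\le\|A_s(p')\|=|s-s'|\,\Big\|\frac m\lambda B(p')-\Psi_\zeta(p')\Big\|\\
&\le|s-s'|\big(2\|p'-w_0\|+2\|p'-w^*\|\big)\le6\sqrt\kappa\,r\,|s-s'| .
\end{align*}
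This is \eqref{curve2}.
\end{proof}

\subsection{Global Exponential and Linear Convergence}

Given $\varepsilon\in(0,1]$, we denote the parameters
\begin{equation}\label{param}
\omega=\frac{\lambda m}8,\qquad\alpha=\frac{\lambda^2\omega}{16},\qquad\nu=\frac{\varepsilon\lambda\alpha m}{16\,\ell}.
\end{equation}
They satisfy $\omega\le1$ and $\nu\le\alpha m/8\le\lambda/4$. Consider the dynamical system
\begin{equation}\label{ode}
w^{(1)}=y-F(w),\qquad y^{(1)}=-\alpha A_s(w),\qquad s^{(1)}=-\nu s,
\end{equation}
and its explicit discretization with step $\delta$,
\begin{equation}\label{euler}
\left\{
\begin{aligned}
w(k+1)&=w(k)+\delta\big(y(k)-F(w(k))\big),\\
y(k+1)&=y(k)-\delta\alpha\,A_{s(k)}(w(k)),\\
s(k+1)&=(1-\delta\nu)\,s(k).
\end{aligned}
\right.
\end{equation}
Both start from $(w,y,s)=(w_0,F(w_0),1)$. One step of \eqref{euler} evaluates $F$ and $g$ at $w(k)$ and computes one generalized projection.

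\begin{thm}\label{thm:upper}
Suppose that Assumption \ref{ass} holds, let $\varepsilon\in(0,1]$, and choose the parameters as in \eqref{param}.
\begin{enumerate}
\item[(i)] For $0<\delta\le\lambda$, the iterates of \eqref{euler} satisfy
\[
\|w(k)-w^*\|\le(\sqrt\kappa+\varepsilon)\,\|w_0-w^*\|\,(1-\delta\nu)^{k/2},\qquad\forall k\ge0 .
\]
\item[(ii)] System \eqref{ode} has a unique global solution, and
\[
\|w(t)-w^*\|\le(\sqrt\kappa+\varepsilon)\,\|w_0-w^*\|\,e^{-\nu t/2},\qquad\forall t\ge0 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
(i) We omit the index $k$ and mark the quantities at step $k+1$ by a subscript $+$. Put
\[
z=F^{-1}(y),\qquad a=\|w-z\|,\qquad b=\lambda^{-1}\|y-F(p(s))\| .
\]
Since $F^{-1}$ is $1/\lambda$-Lipschitz and $A_s(p(s))=0$,
\begin{equation}\label{ab}
\|w-p(s)\|\le a+b,\qquad\|A_s(w)\|\le2(a+b).
\end{equation}

We have $w_+-z=w-z-\delta(F(w)-F(z))$ and $\|z_+-z\|\le\delta\alpha\|A_s(w)\|/\lambda$. Applying \eqref{contr} to $F$ and using \eqref{ab}, we get
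\begin{equation}\label{reca}
a_+\le\Big(1-\frac{\delta\lambda}2\Big)a+\frac{2\delta\alpha}\lambda(a+b).
\end{equation}

The operator $M=A_s\circ F^{-1}$ is $m$-strongly monotone and $2/\lambda$-Lipschitz, and it vanishes at $F(p(s))$. Write
\begin{align*}
y_+-F(p(s_+))={}&\big[y-\delta\alpha M(y)-F(p(s))\big]+\delta\alpha\big[A_s(z)-A_s(w)\big]\\
&+\big[F(p(s))-F(p(s_+))\big].
\end{align*}
As $\delta\alpha\le m\lambda^2/4$, estimate \eqref{contr} applies to the first bracket. The second bracket has norm at most $2a$. By \eqref{curve2}, the third has norm at most $\ell r\delta\nu s$. Hence
\begin{equation}\label{recb}
b_+\le\Big(1-\frac{\delta\alpha m}2\Big)b+\frac{2\delta\alpha}\lambda a+\frac{\delta\ell\nu}\lambda rs .
\end{equation}

Let $\rho=\varepsilon rs/2$, so that $\rho_+=(1-\delta\nu)\rho$. We claim that $a\le\omega\rho$ and $b\le\rho$ at every step. Initially $a=b=0$. If the claim holds at step $k$, then \eqref{reca}, \eqref{recb} and \eqref{param} give
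\begin{align*}
a_+&\le\Big(1-\frac{\delta\lambda}2+\frac{4\delta\alpha}{\lambda\omega}\Big)\omega\rho=\Big(1-\frac{\delta\lambda}4\Big)\omega\rho\le\omega\rho_+,\\
b_+&\le\Big(1-\frac{\delta\alpha m}2+\frac{2\delta\alpha\omega}\lambda+\frac{2\delta\ell\nu}{\lambda\varepsilon}\Big)\rho=\Big(1-\frac{\delta\alpha m}8\Big)\rho\le\rho_+ .
\end{align*}
The claim follows by induction. By \eqref{ab} and \eqref{curve1},
\[
\|w-w^*\|\le\varepsilon rs+\sqrt{\kappa s}\,r\le(\sqrt\kappa+\varepsilon)\,r\sqrt s .
\]
Since $s=(1-\delta\nu)^k$, this proves (i).

(ii) The last equation of \eqref{ode} gives $s(t)=e^{-\nu t}$. The right-hand side of \eqref{ode} is globally Lipschitz in $(w,y)$, uniformly in $s\in[0,1]$, and it is Lipschitz in $s$ on bounded sets. Therefore the solution exists globally, is unique, and is the limit of the Euler approximations on each bounded interval. For $t>0$, apply (i) with $\delta=t/k$ and let $k\to\infty$.
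\end{proof}

\begin{cor}\label{cor:main}
If $\dim H=\infty$, then for all $\lambda,\zeta\in(0,1]$,
\[
\frac{\sqrt\kappa}{256}\le\mu^*(\lambda,\zeta)\le\sqrt\kappa .
\]
The upper bound holds in every Hilbert space.
\end{cor}

\begin{proof}
The methods \eqref{ode} and \eqref{euler} have unique trajectories and evaluate $F$ and $g$ only along them, so they are local. Let $\varepsilon\to0$ in Theorem \ref{thm:upper} and use Theorem \ref{thm:lower}.
\end{proof}

\begin{remark}
Take $\varepsilon=1$ and $\delta=\lambda$. If the overshoot $\sqrt\kappa+1$ is allowed, \eqref{euler} halves the error in a number of steps that is polynomial in $1/\lambda$ and $1/\zeta$ and independent of the dimension. If only the overshoot $\sqrt\kappa/256$ is allowed, then in the setting of Theorem \ref{thm:random} at least $\frac12e^{d/\kappa}$ steps are needed to do so with probability $1/2$.
\end{remark}

\section{On the Parameter Values That Force an Overshoot}\label{sec:thr}

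Corollary \ref{cor:main} describes the growth of $\mu^*$ for large $\kappa$. We now determine exactly where $\mu^*$ begins to exceed one. By Remark \ref{rem:c}, the answer is the boundary of the region covered by \eqref{cond}.

\begin{thm}\label{thm:thr}
Suppose that $\dim H\ge2$ and $\lambda,\zeta\in(0,1]$. Then $\mu^*(\lambda,\zeta)=1$ if and only if $\lambda^2+\zeta^2\ge1$.
\end{thm}

\begin{proof}
\emph{Sufficiency.} Let $\lambda^2+\zeta^2\ge1$ and $\Psi=\Psi_\zeta$. By Lemma \ref{lem:res}, $\Psi$ is monotone and $2$-Lipschitz, and $\|\Psi(z)\|\ge m\|z-w^*\|$. We apply the extragradient method \cite{Kor} to the residual, as in \cite{SJ}. For $0<\tau<1/2$ and $z_0=w_0$, set
\[
\bar z_k=z_k-\tau\Psi(z_k),\qquad z_{k+1}=z_k-\tau\Psi(\bar z_k).
\]
Expanding the square and using $\ip{\Psi(\bar z_k)}{\bar z_k-w^*}\ge0$, we obtain
\begin{align*}
\|z_{k+1}-w^*\|^2&\le\|z_k-w^*\|^2+\tau^2\|\Psi(\bar z_k)-\Psi(z_k)\|^2-\tau^2\|\Psi(z_k)\|^2\\
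&\le\big(1-\tau^2(1-4\tau^2)m^2\big)\|z_k-w^*\|^2 .
\end{align*}
Also $\|\bar z_k-w^*\|\le(1+2\tau)\|z_k-w^*\|$. Thus the sequence $z_0,\bar z_0,z_1,\bar z_1,\dots$ defines a convergent local method with overshoot at most $1+2\tau$. Its piecewise linear interpolation is such a method in continuous time. Letting $\tau\to0$ gives $\mu^*=1$.

\emph{Necessity.} Let $\lambda^2+\zeta^2<1$. Choose $\phi\in(0,\pi/2)$ with $\cos\phi>\lambda$ and $\sin\phi>\zeta$. Then choose $\varepsilon>0$ so small that
\begin{equation}\label{slack}
\frac{\cos\phi-\varepsilon}{1+\varepsilon}\ge\lambda,\qquad\frac{\sin\phi-2\varepsilon-\varepsilon^2}{(1+\varepsilon)^2}\ge\zeta .
\end{equation}
Put $\rho=e^{-\pi/(2\varepsilon)}$. Let $\chi(t)$ equal $0$ on $[0,\rho]$, $1+\frac{2\varepsilon}\pi\ln t$ on $[\rho,1]$, and $1$ on $[1,\infty)$.

Fix a unit vector $f$, and let $u$ be a unit vector orthogonal to $f$. Denote by $O_\vartheta$ the map that rotates $\operatorname{span}\{u,f\}$ by the angle $\vartheta$ and fixes its orthogonal complement, oriented so that $O_{\pi/2}u=f$. For all $z\in H$,
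\[
\|O_\vartheta z-O_{\vartheta'}z\|\le|\vartheta-\vartheta'|\,\|z\|,\qquad\ip{O_\vartheta z}{O_{\vartheta'}z}\ge\cos(\vartheta-\vartheta')\|z\|^2 .
\]
Let $\mathcal Q_u$ be the problem with $h=0$, $\Omega=H$ and
\[
F(w)=\frac{O_{\phi\chi(\|w\|)}\,w}{1+\varepsilon},\qquad g(w)=\frac{O_{\pi\chi(\|w\|)/2}\,w-f}{1+\varepsilon}.
\]

We check Assumption \ref{ass}. Take $\|w\|\ge\|w'\|$, and write $\chi=\chi(\|w\|)$ and $\chi'=\chi(\|w'\|)$. If $w'\neq0$, then
\[
\frac\pi2(\chi-\chi')\|w'\|\le\varepsilon\|w'\|\ln\frac{\|w\|}{\|w'\|}\le\varepsilon\|\Delta w\| ,
\]
and the resulting bound is trivial if $w'=0$. It follows that
\[
(1+\varepsilon)\Delta F=O_{\phi\chi}\Delta w+z_1,\qquad(1+\varepsilon)\Delta g=O_{\pi\chi/2}\Delta w+z_2,
\]
where $\|z_1\|,\|z_2\|\le\varepsilon\|\Delta w\|$. In particular, $F$ and $g$ are $1$-Lipschitz. Since $\cos(\phi\chi)\ge\cos\phi$ and $\cos((\pi/2-\phi)\chi)\ge\sin\phi$, the two monotonicity inequalities follow from \eqref{slack}. Hence $\mathcal Q_u\in\C$, and its solution is $u$.

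Let $\mathcal Q_0$ be the problem with $h=0$, $\Omega=H$ and
\[
F(w)=\frac w{1+\varepsilon},\qquad g(w)=\frac{w-f}{1+\varepsilon}.
\]
It belongs to $\C$ by \eqref{slack}, and its solution is $f$. Its operators coincide with those of every $\mathcal Q_u$ on the open ball $\{\|w\|<\rho\}$.

Take any convergent local method, and let $\bar w$ be its trajectory for $\mathcal Q_0$ from $w_0=0$. As $\|f\|>\rho$, there is a first time $T$ with $\|\bar w(T)\|\ge\rho$. Choose a unit vector $u\perp f$, with its sign such that $\ip u{\bar w(T)}\le0$. By locality, the trajectory for $\mathcal Q_u$ passes through $\bar w(T)$. We have $\|w_0-u\|=1$ and $\|\bar w(T)-u\|^2\ge1+\rho^2$. Since $\rho$ does not depend on the method, $\mu^*\ge\sqrt{1+\rho^2}>1$.
\end{proof}

\begin{remark}
The unavoidable overshoot is specific to the generalized problem \eqref{gimvi}. In each of the following special cases of Assumption \ref{ass}, a local method can evaluate a Lipschitz, strongly monotone operator that vanishes at $w^*$. By \eqref{contr}, small forward steps then converge with overshoot one, whatever the conditioning.

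If $F=I$, which is the mixed variational inequality, one may take $\lambda=1$. Then $\Psi_\zeta$ is strongly monotone by Lemma \ref{lem:res}(iv).

If $g=I$, which is the inverse mixed variational inequality, one may take $\zeta=\lambda$. Lemma \ref{lem:res}(i) then gives the known bound
\[
\ip{\Delta\Psi_\gamma}{\Delta w}\ge\Big(\lambda-\frac1{4\gamma}\Big)\|\Delta w\|^2
\]
(compare \cite[Remark 1]{SJ}), so $\Psi_\gamma$ is strongly monotone for $\gamma>1/(4\lambda)$.

If $F$ is affine with linear part $L$, then $L$ is determined by the values of $F$ near $w_0$, and $L^*\Psi_\zeta$ is strongly monotone by Lemma \ref{lem:res}(iii). The nonlinearity of $F$ in Section \ref{sec:lower}, which has only two affine pieces, is therefore essential.
\end{remark}

\end{document}
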